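# Second-Order Uniform-in-Bandwidth Laws for the Nearest-Neighbor Density Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the sup-norm random error of the univariate nearest-neighbor density estimator over bandwidths $\lambda\in[a_n,b_n]$, where $1/n<a_n\le b_n\to0$. The error is measured on a likelihood ratio scale, over a compact interval near which the density is continuous and positive. We extend Ouadah's uniform-in-bandwidth law to this whole range, in which the number of neighbors may stay bounded. Under a Dini–Lipschitz condition on the density, and when an explicit effective number $T_n$ of bandwidths tends to infinity, we locate both extremes of the centered error. Its infimum over $\lambda$ is $-\log\log T_n+o_{\mathbb P}(1)$, and its supremum, less $\log T_n$, has a Gumbel limit. Under the same smoothness condition we obtain a rate of convergence in Ouadah's law, with the exact constant for polynomial bandwidths.

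AMS Classification: 62G07, 62G20, 62G30, 60G70, 60F10.

Keywords and phrases: Nearest-neighbor estimator, uniformity in bandwidth, rate of convergence, spacings, moving sums.

## 1 Introduction and Results

Let $X_1,X_2,\dots$ be independent and identically distributed [iid] real random variables with distribution function $\mathbb F$, and let $\mathbb F_n$ be the empirical distribution function of the first $n$ of them. For $\lambda>0$, put
$$R_{n,\lambda}(x):=\inf\{h>0:\mathbb F_n(x+h)-\mathbb F_n(x)\ge\lambda\},\tag{1}$$
and define $R_\lambda(x)$ in the same way from $\mathbb F$. The *nearest-neighbor* density estimator and its centering term are
$$f_{n,\lambda}(x):=\lambda/R_{n,\lambda}(x),\qquad M_\lambda(x):=\lambda/R_\lambda(x).$$
Let $I$ be a nondegenerate compact interval in the interior of a compact interval $J$, and set $p:=\mathbb P(X_1\in I)$. We use two hypotheses.

(H) On $J$, $\mathbb F$ has a continuous and strictly positive density $f$.

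(DL) The modulus of continuity $\omega$ of $f$ on $J$ satisfies $\omega(h)\log(1/h)\to0$ as $h\downarrow0$.

Every Hölder continuous density satisfies (DL). Write $\mathcal H_n:=[a_n,b_n]$. Ouadah [10] proved that, under (H) and
$$b_n\to0,\qquad na_n/\log n\to\infty,\tag{2}$$
one has
$$\Delta_n^\pm:=\sup_{\lambda\in\mathcal H_n}\left|\Big\{\frac{n\lambda}{2\log(1/\lambda)}\Big\}^{1/2}\sup_{x\in I}\pm\frac{f_{n,\lambda}(x)-M_\lambda(x)}{f(x)}-1\right|=o_{\mathbb P}(1).\tag{3}$$
Our aims are to remove the second condition in (2), and to find how far the error can be moved, up or down, by the choice of $\lambda$.

Both aims call for a change of scale. Set
$$\Psi(u):=u-1-\log u,\qquad\Psi_+(u):=\Psi(u\wedge1),\qquad\Psi_-(u):=\Psi(u\vee1).$$
For $\lambda>1/n$, let $m=m^\pm(\lambda)$ be given by $m^+:=\lceil n\lambda\rceil-1$ and $m^-:=\lceil n\lambda\rceil$. The largest overestimation $(+)$ and underestimation $(-)$ are measured by
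$$Y_n^\pm(\lambda):=m\,\sup_{x\in I}\Psi_\pm\Big(\frac{n\lambda}{m}\cdot\frac{M_\lambda(x)}{f_{n,\lambda}(x)}\Big).\tag{4}$$
For either sign and $1\le m<n$, let $L_m:=\log(n/m)$, and let $u_m$ solve $m\Psi_\pm(u_m)=L_m$. With $\rho_m:=u_m\wedge u_m^{-1}$ and $c_m:=m^me^{-m}/m!$, define
$$B_m:=L_m+\log\frac{p\,m\,c_m(1-\rho_m)^2}{|u_m-1|},\qquad\tau_m:=\Big(1+\frac{\rho_m\log\rho_m}{1-\rho_m}\Big)^2.\tag{5}$$
The centered error is $G_n^\pm(\lambda):=Y_n^\pm(\lambda)-B_m$. The *effective number of bandwidths* is $T_n^\pm:=\sum\tau_m$, where the sum runs over the distinct values of $m^\pm(\lambda)$, $\lambda\in\mathcal H_n$. The numbers $T_n^+$ and $T_n^-$ have the same order.

**Theorem 1** *Assume (H), and let $1/n<a_n\le b_n\to0$. Then*
$$\sup_{\lambda\in\mathcal H_n}\Big|\frac{Y_n^\pm(\lambda)}{\log(1/\lambda)}-1\Big|=o_{\mathbb P}(1).\tag{6}$$
*Assume in addition (DL). If $T_n^\pm\to\infty$, then*
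$$\inf_{\lambda\in\mathcal H_n}G_n^\pm(\lambda)=-\log\log T_n^\pm+o_{\mathbb P}(1),\tag{7}$$
*and, for all $s,t\in\mathbb R$,*
$$\mathbb P\Big(\sup_{\mathcal H_n}G_n^+\le\log T_n^++s,\ \ \sup_{\mathcal H_n}G_n^-\le\log T_n^-+t\Big)\to\exp(-e^{-s}-e^{-t}).\tag{8}$$
*If instead $T_n^\pm=O(1)$, then $\sup_{\mathcal H_n}|G_n^\pm|=O_{\mathbb P}(1)$.*

Under (2) the constants simplify. Uniformly over $\mathcal H_n$, with $L:=\log(1/\lambda)$,
$$B_m=L+\tfrac12\log L+\log\frac p{\sqrt\pi}+o(1),\qquad T_n^\pm=\frac{1+o(1)}4\{\log^2a_n-\log^2b_n\}+o(1).\tag{9}$$
To state the resulting rate in (3), put $\beta_n:=\log(1/b_n)$, $\log_+u:=\log(u\vee e)$, and
$$\pi_n:=\frac{\log\beta_n+2\log_+\big(\beta_n\min\{\beta_n,\log(b_n/a_n)\}\big)}{4\beta_n},\qquad\sigma_n:=\frac23\Big\{\frac{2\log(1/a_n)}{na_n}\Big\}^{1/2}.$$

**Corollary 1** *Under (H), (DL) and (2),*
$$|\pi_n-\sigma_n|-o_{\mathbb P}(\pi_n+\sigma_n)\le\Delta_n^\pm\le(1+o_{\mathbb P}(1))(\pi_n+\sigma_n),\tag{10}$$
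*and $\Delta_n^+\ge(1-o_{\mathbb P}(1))(\pi_n\vee\sigma_n)$. In particular, for $0<\gamma<\gamma'<1$ and $\kappa>1$,*
$$\frac{\log n}{\log\log n}\,\Delta_n^\pm\xrightarrow{\mathbb P}\begin{cases}1/(4\gamma)&\text{if }\mathcal H_n=\{n^{-\gamma}\},\\3/(4\gamma)&\text{if }\mathcal H_n=[n^{-\gamma},\kappa n^{-\gamma}],\\5/(4\gamma)&\text{if }\mathcal H_n=[n^{-\gamma'},n^{-\gamma}].\end{cases}\tag{11}$$

**Remark 1** 1° Under (2), the law (6) implies (3), with no assumption on $f$ beyond (H); see §2.5.

2° The results also hold for the symmetric estimator, in which the window $(x,x+h]$ of (1) is replaced by $(x-h/2,x+h/2]$; see §2.4.

3° Inverting $\Psi_\pm$ in (8) gives a confidence band for $M_\lambda(x)$, simultaneous in $(x,\lambda)\in I\times\mathcal H_n$, with exact asymptotic level. The unknown $p$ may be replaced by its empirical version. Relation (7) gives the smallest centered error that any bandwidth in $\mathcal H_n$ can achieve, even one chosen from the data with knowledge of $f$.

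4° We do not claim that (DL) is necessary, and we do not treat the bias $M_\lambda-f$.

The closest earlier results on this estimator are of first order. Besides (3), which rests on Deheuvels and Ouadah [4], there is the uniform law of Viallon [16], which requires a smoother density and more restrictive bandwidths. For at most logarithmically many neighbors, Deheuvels and Devroye [3] proved strong laws for a single sequence of maximal spacings.

The proof connects Theorem 1 with scan statistics, for which Gumbel limits are known in several settings. Mijatović and Vysotsky [8] treat maximal spacings of one fixed order. Kabluchko and Wang [7] and Ying and Zhou [18] maximize standardized increments of random walks and of empirical distributions over many window lengths. Their limits are governed by windows of at most polylogarithmic length. Sharpnack and Arias-Castro [15] allow length-dependent thresholds, for Gaussian noise and windows longer than logarithmic. For (8), we use the double sum method of Pickands [11] along the lines of [7], with estimates that are uniform from bounded lengths up to $o(n)$. The likelihood ratio scale is also familiar in that literature; see, e.g., Walther [17].

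These results concern maxima over both position and length. They do not control the *minimum* over lengths of the maximum over positions, which is the other half of (3) and the subject of (7). The antecedents of (7) are the lower class theorems for Wiener increments of Révész [12] and Grill [5]. The factor $5$ in (11) corresponds to the upper class test of Chung, Erdős and Sirao [2]. To our knowledge, (7), (8) and Corollary 1 are new.

In §2.1 we state a version of Theorem 1 for moving sums. After the preliminaries of §2.2, it is proved in §2.3 and transferred to the estimator in §2.4. Corollary 1 is proved in §2.5.

## 2 Proofs

### 2.1 A Limit Law for Moving Sums

Let $E_i$, $i\in\mathbb Z$, be iid standard exponential variables. A *window* is a set $\alpha=(a,b]\cap\mathbb Z$, which we identify with the point $(a,b)\in\mathbb Z^2$. Its length is $|\alpha|=b-a$. Fix a sign, and put
$$S_\alpha:=\sum_{i\in\alpha}E_i,\qquad Z_\alpha:=|\alpha|\,\Psi_\pm(S_\alpha/|\alpha|),\qquad G_m:=\max_{a\in\mathcal I}Z_{(a,a+m]}-B_m,$$
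where $\mathcal I$ is an interval of $N\sim np$ integers. For an interval $\mathcal M$ of positive integers, let $T=T(\mathcal M):=\sum_{m\in\mathcal M}\tau_m$.

**Proposition 1** *Let $\mathcal M=\mathcal M_n$ satisfy $\max\mathcal M=o(n)$. With probability tending to one,*
$$-1-\log\log L_m\le G_m\le3\log L_m\quad\text{for all }m\in\mathcal M.\tag{12}$$
*If $T\to\infty$, then $\min_{\mathcal M}G_m=-\log\log T+o_{\mathbb P}(1)$ and*
$$\mathbb P\big(\max_{\mathcal M}G_m\le\log T+t\big)\to\exp(-e^{-t}).$$
*In this case the maxima for the sign $+$ over $\mathcal M$ and for the sign $-$ over $\mathcal M+1$ are asymptotically independent. If $T=O(1)$, then $\max_{\mathcal M}|G_m|=O_{\mathbb P}(1)$.*

### 2.2 Some Auxiliary Facts

We use Harris' inequality [6], that increasing functions of independent variables are nonnegatively correlated, through two consequences. The upper bound in the first is Janson's inequality; see Boppana and Spencer [1] and, for general monotone events, Riordan and Warnke [13].

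**Fact 1** *Let $C_1,\dots,C_k$ be events, all increasing or all decreasing in the $E_i$, each determined by a specified finite set of these variables. Let $\Sigma$ be the sum of $\mathbb P(C_i\cap C_j)$ over the pairs $i<j$ whose sets intersect. Then*
$$\prod_i(1-\mathbb P(C_i))\le\mathbb P\Big(\bigcap_iC_i^c\Big)\le\exp\Big(-\sum_i\mathbb P(C_i)+\Sigma\Big).$$

**Fact 2** *If $\xi,\xi'$ are bounded functions of the $E_i$ with values in $\{0,1,\dots\}$, each increasing or decreasing, then*
$$|\mathrm{Cov}(1_{\xi=0},1_{\xi'=0})|\le|\mathrm{Cov}(\xi,\xi')|.$$

Fact 2 is an instance of the comparison argument of Newman [9]. Write $\xi=1_{\xi>0}+(\xi-1)_+$, and likewise for $\xi'$. The four resulting covariances have the same sign.

For $v>0$, set $\Lambda_v(\alpha):=(1-1/v)S_\alpha-|\alpha|\log v$. Under the *tilted* law $e^{\Lambda_v(\alpha)}d\mathbb P$, the $E_i$ with $i\in\alpha$ are exponential with mean $v$. If $\Psi_\pm(v)>0$, $m=|\alpha|$ and $u=S_\alpha/m$, then
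$$\Lambda_v(\alpha)=m\{\Psi(u)-\Psi(u/v)\}\le Z_\alpha,\qquad\{Z_\alpha>m\Psi(v)\}=\{\Lambda_v(\alpha)>m\Psi(v)\}.\tag{13}$$
Let $\phi$ be the density of $m\Psi(v)+(v-1)(S_\alpha-m)$. Tilting gives
$$\mathbb P(\Lambda_v(\alpha)>w)=e^{-w}\int_0^\infty e^{-t}\phi(w+t)\,dt\le\frac{Ce^{-w}}{\sqrt m\,|v-1|}.\tag{14}$$

Put $L_*:=\max_{\mathcal M}L_m$, and call $\mathcal M$ *regular* if $L_m\ge\sqrt{L_*}$ on $\mathcal M$. In Lemmas 1–6, $\mathcal M$ is regular, and $x$ denotes a level with $|x|\le4\log L_*$. Asymptotic relations there refer to $L_*\to\infty$ and $N/(np)\to1$, uniformly in the other variables. Positive constants $c,C$ depend at most on $p$. Define
$$y_m:=B_m+x,\qquad A_\alpha:=\{Z_\alpha>y_{|\alpha|}\},\qquad q_m:=\mathbb P(A_{(0,m]}),\qquad\ell_m:=1\vee(m/L_m),$$
and let $v_m$ solve $m\Psi_\pm(v_m)=y_m$. The events $A_\alpha$ are all decreasing (sign $+$) or all increasing (sign $-$).

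We have $\Psi(v)\le(v-1)^2/v$, and $\Psi(v)\sim(v-1)^2/2$ as $v\to1$. On each side of $1$, $|v-1|$ is an increasing concave function of $\Psi(v)$ that vanishes at $0$. Also $(1-\rho+\rho\log\rho)/(1-\rho)^2$ extends continuously to $[0,1]$, with values in $[1/2,1]$. Together with $c_m\asymp m^{-1/2}$, these observations give
$$\begin{gathered}(1-\rho_m)^2\asymp\tau_m\asymp1/\ell_m,\qquad B_m=L_m+O(\log L_m),\qquad T\le CL_*^2,\\|v_m-1|\sim|u_m-1|\le C\big(\sqrt{L_m/m}+L_m/m\big).\end{gathered}\tag{15}$$
They also show that $1-\rho_m$ and $\tau_m$ change by a factor $1+o(1)$ if $u_m$ is replaced by $v_m$, or $m$ by $m'\sim m$. In the latter case $B_{m'}-B_m=o(1)$.

**Lemma 1** *We have*
$$q_m\sim\frac{c_me^{-y_m}}{|v_m-1|}\sim\frac{e^{-x}}{N(1-\rho_m)^2}.$$

**Proof.** Write $v=v_m$ and $y=y_m$. The Poisson expression for gamma tails gives
$$\frac{q_m}{c_me^{-y}}=\sum_{j\ge0}v^j\prod_{i=1}^j\Big(1+\frac im\Big)^{-1}\ \ (v<1),\qquad\frac{q_m}{c_me^{-y}}=\sum_{j\ge1}v^{-j}\prod_{i=0}^{j-1}\Big(1-\frac im\Big)_+\ \ (v>1).$$
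The products are at most $1$, and at least $1-j(j+1)/(2m)$ and $1-j(j-1)/(2m)$, respectively. Hence each sum equals $1/|v-1|$ up to a relative error of at most $v/\{m(v-1)^2\}\le1/y$. The second equivalence follows from (5) and (15). $\square$

Call two windows of lengths $m\le m'$ *close* if they intersect and $m'\le mL_*^6$.

**Lemma 2** *Let $\alpha,\alpha'$ have lengths $m\le m'$ in $\mathcal M$. If they are close, then*
$$\mathbb P(A_\alpha\cap A_{\alpha'})\le Cq_{m'}(1+L_{m'}/m')^{-c|\alpha\triangle\alpha'|}\le Cq_{m'}2^{-c|\alpha\triangle\alpha'|/\ell_{m'}}.\tag{16}$$
*Otherwise,*
$$\mathbb P(A_\alpha\cap A_{\alpha'})\le CL_*^2\,q_mq_{m'}.\tag{17}$$

**Proof.** Primes refer to $m'$. Put $j:=|\alpha\cap\alpha'|$, $s:=\sqrt m\,|v-1|$ and $V:=\{\Lambda_v(\alpha)+\Lambda_{v'}(\alpha')\}/2$. Then $s\le CL_m$ and $q\asymp e^{-y}/s$. By (13), $A_\alpha\cap A_{\alpha'}\subset\{V>(y+y')/2\}$.

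For $j=0$, (17) follows from independence. If $m'>mL_*^6$, then $m(v-1)(v'-1)=ss'\sqrt{m/m'}=o(1)$. Therefore
$$\mathbb Ee^{2V}=\{1-(v-1)(v'-1)\}^{-j}\le2,$$
and Markov's inequality gives (17).

Now let the windows be close. Then $L_m\sim L_{m'}$ and $q\le Cq'$. By concavity,
$$c|v'-1|\le|v-1|\le C(m'/m)|v'-1|.$$
Under the law proportional to $e^Vd\mathbb P$, the $E_i$ remain independent. Up to a constant, the contribution of $\alpha\cap\alpha'$ to $V$ is then $\bar v-1$ times a gamma variable of shape $j$, where $\bar v$ is the harmonic mean of $v$ and $v'$. So $V$ has a density bounded by $C/(\sqrt j\,|v'-1|)$ under this law. As in (14),
$$\mathbb P(A_\alpha\cap A_{\alpha'})\le Cq'D\,\mathbb Ee^V,\qquad D:=\sqrt{ss'}\min\{1,\,1/(\sqrt j\,|v'-1|)\}.$$
Each $E_i$ contributes a factor at most $1$ to $\mathbb Ee^V$, by the Cauchy–Schwarz inequality. Keeping the factors from $\alpha'\setminus\alpha$, we get
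$$\mathbb Ee^V\le\Big(1+\frac{(v'-1)^2}{4v'}\Big)^{-(m'-j)/2}\le(1+L_{m'}/m')^{-(m'-j)/10}.$$
If $j\ge m'/2$, then $D\le C$. If $j<m'/2$, we use $s,s'\le CL_{m'}$ and $s,s'\le Cm'|v'-1|$ to get $D\le C(m'\wedge L_{m'})$. Since $(1+L_{m'}/m')^{m'}\ge2^{m'\wedge L_{m'}}$, this factor is absorbed by halving the exponent. Finally, $m'-j\ge|\alpha\triangle\alpha'|/2$. $\square$

The next lemma evaluates the two Pickands constants behind (5). Let $v\ne1$, $\theta:=1-1/v$ and $\rho:=v\wedge v^{-1}$. Let $W^{(1)}$ and $W^{(2)}$ be random walks started at $0$, with steps distributed as $\theta E_1-\log v$ and $\theta(E_1-vE_2)$. For both, $e^{W_j}$ is a martingale of mean one.

**Lemma 3** *With $H_1:=1-\rho+\rho\log\rho$ and $H_2:=(1-\rho)^2$, we have, for $i=1,2$ and all $r\ge1$,*
$$0\le\mathbb E\max_{0\le j<r}\exp W^{(i)}_j-rH_i\le2.$$

**Proof.** Denote the expectation by $\mathcal E(r)$. Since $\mathbb E\max_{1\le j\le r}e^{W_j}=\mathcal E(r)$,
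$$\mathcal E(r+1)-\mathcal E(r)=\mathbb E\big(1-\max_{1\le j\le r}e^{W_j}\big)_+\longrightarrow H:=\mathbb E\big(1-\sup_{j\ge1}e^{W_j}\big)_+.$$
Moreover,
$$\mathcal E(r)+\mathcal E(r')-\mathcal E(r+r')=\mathbb E\Big[e^{W_r}\min\Big\{\max_{j<r}e^{W_j-W_r},\ \max_{j<r'}e^{W_{r+j}-W_r}\Big\}\Big].$$
Under $e^{W_r}d\mathbb P$, these are independent maxima of positive martingales of mean one, so each exceeds $t$ with probability at most $1/t$. The last display therefore lies in $[0,2]$. Letting $r'\to\infty$ gives $0\le\mathcal E(r)-rH\le2$.

To compute $H$, note that the step of $W^{(2)}$ has the form $(1-\rho)E_1-\zeta$, with $\zeta=(1/\rho-1)E_2$. For $v>1$, the step of $W^{(1)}$ has this form with $\zeta=-\log\rho$. The case $v<1$ reduces to the same form, because tilting and reversing time show that $\mathcal E$ is unchanged when the step is replaced by minus the tilted step.

For such steps the overshoot over a level $t\ge0$ is exponential with mean $1-\rho$. Optional stopping gives $\mathbb P(\sup_{j\ge0}W_j>t)=\rho e^{-t}$. Adding an independent copy of $(1-\rho)E_1$ to this supremum yields a standard exponential variable, as Laplace transforms show. Thus $\sup_{j\ge1}W_j$ is distributed as $E_1-\zeta$, and
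$$H=\mathbb E(1-e^{-\zeta}-\zeta e^{-\zeta}).$$
This equals $H_1$ and $H_2$ in the two cases. $\square$

### 2.3 Proof of Theorem 1 - I

This section proves Proposition 1. Fix a large integer $K$. We write $\delta$ for any quantity with $\lim_{K\to\infty}\limsup|\delta|=0$, and $O_K$ for bounds that may depend on $K$. The constants $c,C$ do not depend on $K$.

Call $m$ *short* if $m\le L_m/K$, and *long* otherwise. For short $m$ put $g=r=1$. For long $m$ put $g:=\lceil\ell_m/K\rceil$ and $r:=K^6g$, so that $K^5\le r/\ell_m\le K^6$.

For long $m$, a *cell* is either a square $\{(a_0+i,b_0+j):0\le i,j<r\}$ with $|b_0-a_0-m|\le2Kr$, or its diagonal $i=j$. Its *grid windows* are those with $i,j\in g\mathbb Z$. For short $m$, a cell of either kind is a single window of length $m$.

**Lemma 4** *Let $\mathcal F$ be a cell, or the set of its grid windows. With $H_1,H_2$ evaluated at $\rho_m$,*
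$$\mathbb P\Big(\bigcup_{\alpha\in\mathcal F}A_\alpha\Big)=\begin{cases}(1+\delta)\,q_m(rH_1)^2&\text{for a square},\\(1+\delta)\,q_m\,rH_2&\text{for a diagonal}.\end{cases}$$

**Proof.** For short $m$ we have $\Psi(u_m)\ge K$, so $H_1,H_2=1+\delta$ and the claim follows.

Let $m$ be long, and write $v=v_m$, $y=y_m$, $L=L_m$. For fixed $K$ we have $m\to\infty$ and $r=O_K(m/L)$, and $v$ stays in a compact subset of $(0,\infty)$. A window $\alpha\in\mathcal F$ has length $m'=m(1+O_K(1/L))$. Hence $y_{m'}=y+o(1)$ and $|v_{m'}-v|=O_K(|v-1|/L)$. By (13),
$$A_\alpha=\{\Lambda_v(\alpha)>y_{m'}-m'\Psi(v_{m'}/v)\},$$
and this threshold is $y+o(1)$.

Let $\alpha_\circ$ be the intersection of all windows of the square, and write $\max_{\mathcal F}\Lambda_v(\alpha)=\Lambda_v(\alpha_\circ)+\Xi$. The two terms are independent. We have $|\alpha_\circ|\Psi(v)=y+O_K(1)$ and $\sqrt m\,|v-1|\to\infty$. So (14) and Stirling's formula give
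$$\mathbb P(\Lambda_v(\alpha_\circ)>y-w)\le Cq_me^w\quad\text{for all }w,$$
and this probability is equivalent to $q_me^w$, uniformly for bounded $w$.

The variable $\Xi$ is at most the sum of two independent copies of $\max_{j<r}W_j^{(1)}$. Since $r\theta^2=O_K(1)$, Doob's inequality bounds $\mathbb Ee^{(1+\eta)\Xi}$ for some $\eta=\eta(K)>0$. Also $\mathbb Ee^\Xi\ge1$. By uniform integrability,
$$\mathbb P\Big(\bigcup_{\mathcal F}A_\alpha\Big)\sim q_m\mathbb Ee^\Xi=q_m\,\mathbb E\max_{\mathcal F}e^{\Lambda_v(\alpha)}.$$
For a full square the last expectation is $(\mathbb E\max_{j<r}\exp W^{(1)}_j)^2$. For a full diagonal, tilting by its first window shows that it is $\mathbb E\max_{j<r}\exp W^{(2)}_j$. Lemma 3 gives the claim, as $rH_i\ge cK^5$.

For grid windows the same formulas hold with $j$ restricted to $g\mathbb Z$; at the left end of a square, $g-1$ common steps contribute a factor of mean one. If $g>1$, then $\ell_m>K$, and $\mathbb EW_j^2\le C/K$ for $j<g$. Stop the walk when it first exceeds $t$, and apply Chebyshev's inequality at the next multiple of $g$. This gives
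$$\mathbb P\Big(\max_{j<r,\ j\in g\mathbb Z}W_j>t-K^{-1/3}\Big)\ge(1-CK^{-1/3})\,\mathbb P\Big(\max_{j\le r-g}W_j>t\Big).$$
Integrating against $e^t\,dt$ and using Lemma 3, we see that the restriction costs a factor $1+\delta$. $\square$

**Lemma 5** *The following hold.*

*(a) For each $m\in\mathcal M$, $-\log\mathbb P(G_m\le x)\sim e^{-x}$.*

*(b) $\mathbb P(\max_{\mathcal M}G_m>x)\le C(T+1)e^{-x}$.*

*(c) If $T\to\infty$ and $x=\log T+t$, then $\mathbb P(\max_{\mathcal M}G_m\le x)\to\exp(-e^{-t})$.*

**Proof.** *Step 1: tiling.* For (a), tile the windows of length $m$ by diagonals.

For (b) and (c), cover $\mathcal M$ by consecutive *bands*, starting at $\min\mathcal M$. The band starting at $m$ is $\{m\}$ if $m$ is short, and $[m,m+Kr)$ if $m$ is long. For each band use the squares with corners $(a_0,b_0)\in(r\mathbb Z)^2$. The sum of $\tau$ over a band lies between $c$ and $O_K(1)$, so there are $O(L_*^2)$ bands.

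Consider the windows with left endpoint in $\mathcal I$ and length in a given band (in (a), length $m$). An *outer event* is the union of the $A_\alpha$ over a cell that meets this set. An *inner event* is the union over the grid windows of a cell contained in it. For inner events we omit the last band if it overshoots $\mathcal M$. The exceedance event in question lies between the union of the inner events and the union of the outer events.

In (a), each family has $(1+o(1))N/r$ members. In (b) and (c), a long band has $(K+O(1))N/r$ members of each family. Lemmas 1 and 4, with $\tau_m=H_1^2/H_2$, show that the probabilities in either family sum to
$$\mu=(1+\delta)e^{-x}\ \text{ in (a)},\qquad\mu=(1+\delta)(T+O_K(1))e^{-x}\ \text{ in (b), (c)}.$$
This proves (b), on fixing $K$. Each event has probability $O_K(L_*^4e^{-\sqrt{L_*}})=o(1)$. By Fact 1, (a) and (c) will follow once we show that $\Sigma\le\delta\mu$ for the inner events.

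*Step 2: pairs.* Fix a grid window $\alpha'$ of length $m'$, and write $q'=q_{m'}$, $\ell'=\ell_{m'}$. We sum $\mathbb P(A_\alpha\cap A_{\alpha'})$ over the grid windows $\alpha$ of other cells that have length $m\le m'$ and lie within distance $Cm'$ of $\alpha'$. Each band contains $O_K(m'/\ell_m)$ such windows.

Since $q_m\le CL_*^4\ell_m/n$, the windows that are not close to $\alpha'$ contribute $O_K(L_*^8q'm'/n)=o(q')$, by (17).

For close windows, $|\alpha\triangle\alpha'|$ is the $\ell^1$ distance in $\mathbb Z^2$. If $m'$ is short, (16) bounds their contribution by
$$Cq'\sum_{d\ge1}d(1+K)^{-cd}=\delta q'.$$

Let $m'$ be long. There are $O_K(L_*^9)$ close windows with $m<m'/2$. By (16), each contributes at most $Cq'e^{-c(m'\wedge L_{m'})}\le Cq'e^{-c\sqrt{L_*}/K}$. Their total is $o(q')$.

It remains to treat close windows with $m'/2\le m\le m'$. Their bands have width at least $c\ell'$ and mesh at least $c\ell'/K$. Thus any square of side $\ell'$ contains at most $CK^2$ of them. If $\alpha'$ is at distance $d$ from the complement of its square, they contribute at most $CK^2q'e^{-cd/\ell'}$. Summing over the grid windows $\alpha'$ of the square gives $CK^4q'r/\ell'$. The inner event of that square has probability at least $cq'(r/\ell')^2$, so the ratio is at most $C/K$. For diagonals, the corresponding quantities are $CK^2q'$ and $cq'r/\ell'\ge cK^5q'$.

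A cell has at most $K^{12}$ grid windows, so the $o(q')$ terms remain negligible after summation over $\alpha'$. Hence $\Sigma\le\delta\mu$. $\square$

We now turn to the minimum over lengths.

**Lemma 6** *Fix $0<\varepsilon<1$.*

*(a) There is a $t_0=t_0(\varepsilon)$ such that, for large $L_*$ and $T\vee t_0\le t\le L_*^3$,*
$$\mathbb P\big(\min_{\mathcal M}G_m<-\log\log t-\varepsilon\big)\le t^{-\varepsilon/4}.$$

*(b) If $T\to\infty$, then $\mathbb P(\min_{\mathcal M}G_m\le-\log\log T+2\varepsilon)\to1$.*

**Proof.** Let $z:=\log t$ in (a) and $z:=\log T$ in (b). Put $h=h_m:=\lfloor\ell_m/z^4\rfloor$ and $\Omega:=\max_{j\le h}|W^{(1)}_j|$, with $v=v_m$ at any admissible level. If $h\ge1$, then $\theta^2\le C/\ell_m\le Cz^{-4}$. It follows that $\log\mathbb E\exp(\pm z^{3/2}W^{(1)}_h)\le Chz^3\theta^2\le C$. Doob's inequality gives
$$\mathbb E\exp(z^{3/2}\Omega)\le C.\tag{18}$$

(a) Cover $\mathcal M$ by consecutive groups $[m,m+h_m]$. By (15), at most $Ctz^4$ groups are needed. Take $x=-\log z-\varepsilon/2$. For the first element $m$ of a group, Lemma 5(a) gives $\mathbb P(G_m\le x)\le t^{-1-\varepsilon/2}$.

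On $\{G_m>x\}$, let $a$ be the first element of $\mathcal I$ for which $A_{(a,a+m]}$ occurs. The variables after $a+m$ are still iid standard exponential. By (13), for $j\le h$,
$$Z_{(a,a+m+j]}\ge\Lambda_v((a,a+m+j])>y_m-\Omega,$$
where $\Omega$ is built from these variables. Since $B_{m+j}-B_m=o(1)$, all members of the group satisfy $G_{m+j}\ge-\log z-\varepsilon$, unless $\Omega>\varepsilon/4$. By (18), the probability in (a) is at most
$$Ctz^4\big(t^{-1-\varepsilon/2}+e^{-\varepsilon z^{3/2}/4}\big)\le t^{-\varepsilon/4}.$$

(b) Take $x=-\log z+\varepsilon$. Select lengths by $m_1:=\min\mathcal M$ and $m_{i+1}:=m_i+\lceil z^4\ell_{m_i}\rceil$. As $\ell_m$ is nondecreasing, each gap contributes at most $Cz^4$ to $T$. We may therefore keep $\nu:=\lceil cT/z^4\rceil$ selected lengths in $\mathcal M$.

For a selected $m$, let $\xi_m$ count the $a\in\mathcal I$ with $a\equiv\min\mathcal I\pmod{h_m+1}$ for which $A_{(a,a+m]}$ occurs. Lemmas 1 and 5(a) give, for some $\eta=\eta(\varepsilon)>0$,
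$$\mathbb E\xi_m\le Cz^5,\qquad\mathbb P(\xi_m=0)\ge\mathbb P(G_m\le x)\ge T^{-1+\eta}.$$
We claim that, for selected $m<m'$,
$$0\le\mathrm{Cov}(\xi_m,\xi_{m'})\le Ce^{-cz^4}.\tag{19}$$
Only intersecting windows contribute. If $m'>mL_*^6$, then (17) gives the bound $CL_*^2z^{10}m'/n$. This suffices, because $m'/n\le e^{-\sqrt{L_*}}$ and $z\le3\log L_*$.

Otherwise we use (16), together with $|\alpha\triangle\alpha'|\ge\max\{m'-m,|a-a'|\}$, where $a,a'$ are the left endpoints. This gives the bound
$$Cz^9(\ell_{m'}/\ell_m)\exp\{-c(m'-m)/\ell_{m'}\}.$$
If $m'\le2m$ or $\ell_{m'}=1$, then $\ell_{m'}\le C\ell_m$, and $m'-m\ge z^4\ell_m$. In the remaining case, $\ell_{m'}/\ell_m\le CL_*^6$ and $(m'-m)/\ell_{m'}\ge\sqrt{L_*}/2$. This proves (19).

Let $\chi$ be the number of selected $m$ with $\xi_m=0$. Then $\mathbb E\chi\ge\nu T^{-1+\eta}\to\infty$, and $\mathrm{Var}\,\chi\le\mathbb E\chi+o(1)$ by Fact 2 and (19). Hence $\mathbb P(\chi>0)\to1$.

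Finally, suppose that $\xi_m=0$ but $G_m>x+\varepsilon$. Then $h\ge1$, and for some $a$ in the progression and some $j\le h$,
$$Z_{(a,a+m]}\le y_m,\qquad Z_{(a+j,a+j+m]}>y_m+\varepsilon.$$
Let $v$ correspond to the level $x+\varepsilon$. By (13), both inequalities hold with $\Lambda_v$ in place of $Z$. Both values differ from $\Lambda_v((a+h,a+m])$ by at most $\Omega'$, a sum of two independent copies of $\Omega$ that is independent of this common part. Therefore $\Omega'>\varepsilon/2$ and $\Lambda_v((a+h,a+m])>y_m-\Omega'$. By (14) and (18), this has probability at most
$$Cq_m\mathbb E\big[e^{\Omega'};\ \Omega'>\varepsilon/2\big]\le Cq_me^{-\varepsilon z^{3/2}/2}.$$
The sum over $a$ and the selected $m$ is at most $C\nu z^5e^{-\varepsilon z^{3/2}/2}\to0$. So, with probability tending to one, some $G_m$ is at most $x+\varepsilon$. $\square$

**Proof of Proposition 1.** The nonempty sets $\mathcal M_j:=\{m\in\mathcal M:2^j\le L_m<2^{j+1}\}$ are regular, and $T(\mathcal M_j)\le C4^j$. Apply Lemma 5(b) with $x=3j\log2$, and Lemma 6(a) with $t=C4^j$ and $\varepsilon=1/5$. Since $\log2+1/5<1$, the probability that (12) fails on $\mathcal M_j$ is at most $C2^{-j/10}$. The smallest relevant $j$ tends to infinity, which proves (12).

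Next, let $\mathcal M':=\{m\in\mathcal M:L_m\ge\sqrt{L_*}\}$, which is regular. If $\mathcal M'\ne\mathcal M$, summing $\tau_m\asymp1/\ell_m$ gives $T\asymp L_*^2$ and $T-T(\mathcal M')=O(L_*)$. On the event (12), every $m\in\mathcal M\setminus\mathcal M'$ then satisfies
$$-\log\log T\le-\log\big(\tfrac e2\log L_*\big)\le G_m\le\tfrac32\log L_*=\log T-\tfrac12\log L_*+O(1).$$
These lengths affect neither limit, so we may assume that $\mathcal M$ is regular. For $T\to\infty$, the two limits are Lemma 5(c) and Lemma 6. For $T=O(1)$, use Lemmas 5(b) and 6(a) with large fixed $x$ and $t$.

For the independence, let $\xi^\pm$ count the outer events of Lemma 5(c) that occur, for each sign. By the proof of that lemma, $\{\xi^\pm=0\}$ differs from the corresponding event for the maximum by a set of probability $\delta$. The two counts are monotone in opposite directions. Hence $|\mathrm{Cov}(\xi^+,\xi^-)|$ is at most the sum of $\mathbb P(C^+)\mathbb P(C^-)$ over pairs of outer events sharing a variable. For a given $C^+$, these $C^-$ carry a fraction $O(\max\mathcal M/n)$ of the probability sum of each band. The covariance thus tends to $0$, and Fact 2 completes the proof. $\square$

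### 2.4 Proof of Theorem 1 - II

Constants may now depend on $f$, $I$ and $J$. Let $Q$ be the quantile function of $\mathbb F$, and put $S:=S_{(0,n+1]}$. By the classical representation of uniform order statistics (see, e.g., [14]), we may take the ordered sample to be $Q(U_i)$, where $U_i:=S_{(0,i]}/S$. All statements below hold on events of probability tending to one, uniformly in $x\in I$ and $\lambda\in\mathcal H_n$.

Let $k:=\lceil n\lambda\rceil$ and $t:=\mathbb F(x)$. Define $i$ by $U_i\le t<U_{i+1}$, and put $w:=U_{i+k}-t$. Since $b_n\to0$, the points involved lie in $J$, and
$$R_{n,\lambda}(x)=Q(t+w)-Q(t)=R_w(x).$$
With $m=m^\pm(\lambda)$, set
$$u:=Sw/m,\qquad\widetilde Y_n^\pm(\lambda):=m\sup_{x\in I}\Psi_\pm(u).$$

**Lemma 7** *The conclusions of Proposition 1 hold with $\widetilde Y_n^\pm(\lambda)-B_m$ in place of $G_m$.*

**Proof.** As $t$ runs through $[U_i,U_{i+1})$, the infimum of $Sw$ is $S_{(i+1,i+k]}$ and its maximum is $S_{(i,i+k]}$. These windows have lengths $m^+$ and $m^-$. Let $\mathcal I'$ and $\mathcal I''$ consist of the integers in the interval $n\mathbb F(I)$ after it is shrunk, respectively enlarged, by $n^{2/3}+nb_n$ at each end. Both have $(1+o(1))np$ elements. Since $\max_i|U_i-i/n|=O_{\mathbb P}(n^{-1/2})$, the variable $\widetilde Y_n^\pm(\lambda)-B_m$ lies between the versions of $G_m$ built on $\mathcal I'$ and on $\mathcal I''$. Proposition 1 applies to both, with the same limits. $\square$

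**Lemma 8** *With $L=L_m$ and $\omega_m:=\omega(C(m+L)/n)$, we have, uniformly over $\mathcal H_n$,*
$$|Y_n^\pm(\lambda)-\widetilde Y_n^\pm(\lambda)|\le C\omega_mL+o_{\mathbb P}(1).$$

**Proof.** Lemma 7 and (12), used for both signs, give
$$|u-1|\le C\big(\sqrt{L/m}+L/m\big),\qquad w\vee\lambda\le C(m+L)/n.\tag{20}$$
Let $\hat u$ be the argument of $\Psi_\pm$ in (4). Then
$$\log\frac{\hat u}u=\log\frac nS+\log\frac{R_w(x)}w-\log\frac{R_\lambda(x)}\lambda.$$
For $s\le C(m+L)/n$ we have $\partial_sR_s(x)=(1+O(\omega_m))/f(x)$. On this range, $\log(R_s(x)/s)$ therefore has oscillation $O(\omega_m)$, and its derivative with respect to $\log s$ is $O(\omega_m)$. With (20), this gives
$$d:=|\log(\hat u/u)|\le C\omega_m\min\{1,\sqrt{L/m}\}+O_{\mathbb P}(n^{-1/2}).$$
The derivative of $\Psi(u)$ with respect to $\log u$ is $u-1$. Hence
$$m|\Psi_\pm(\hat u)-\Psi_\pm(u)|\le Cmd(|u-1|+d)\le C\omega_mL+O_{\mathbb P}\big(\sqrt{Lm/n}+L/\sqrt n\big).$$
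The last term is uniformly $o_{\mathbb P}(1)$, because $Lm/n=Le^{-L}$ and $L\le\log n$. $\square$

**Proof of Theorem 1.** Under (H), $\omega_m\to0$ uniformly. Lemmas 7 and 8, with (12), (15) and $L_m=\log(1/\lambda)+O(1/m)$, give (6). Under (DL), the bound $(m+L)/n\le(1+L)e^{-L}$ shows that $\omega_mL\to0$ uniformly. Then $Y_n^\pm-\widetilde Y_n^\pm$ is uniformly $o_{\mathbb P}(1)$, and Lemma 7 gives the remaining assertions. $\square$

For the symmetric estimator of Remark 1, let $w$ be the $\mathbb F$-mass of the empirical window. Its closure contains at least $k$ observations, and its interior at most $k-1$. So $w$ again lies between a $(k-1)$-spacing and a $k$-spacing of the $U_i$. These spacings are attained when $x$ is the midpoint of the corresponding order statistics, and Lemma 7 follows as before. The estimate for $\partial_sR_s(x)$ is unchanged, and so is the rest of the proof.

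### 2.5 Proof of Corollary 1

Assume (2), and write $L=\log(1/\lambda)$. Uniformly over $\mathcal H_n$ we have $L/m\to0$. Therefore $1-\rho_m\sim|u_m-1|\sim\sqrt{2L/m}$ and $\tau_m\sim L_m/(2m)$, which gives (9).

Put $s:=\{2Y_n^\pm(\lambda)/m\}^{1/2}$, which tends to $0$ by (6). The solution of $\Psi_\pm(u)=s^2/2$ satisfies $\pm(1/u-1)=s\pm\frac23s^2+O(s^3)$. By (4),
$$\sup_{x\in I}\pm\Big(\frac{f_{n,\lambda}(x)}{M_\lambda(x)}-1\Big)=s\pm\tfrac23s^2+O(s^3+1/m).\tag{21}$$
Also $M_\lambda/f=1+O(\omega(C\lambda))$ on $I$. Thus (6) and (21) imply (3) under (H) alone.

Under (DL), $M_\lambda/f=1+o(1/L)$, and $G_n^\pm$ obeys (12) up to $o_{\mathbb P}(1)$. In particular $\log L+2G_n^\pm\ge\frac12\log L$ on $\mathcal H_n$, with probability tending to one. By (9) and (21), the expression inside the absolute value in (3) equals, uniformly in $\lambda$,
$$(1+o_{\mathbb P}(1))\,\frac{\log L+2G_n^\pm(\lambda)}{4L}\ \pm\ (1+o_{\mathbb P}(1))\,\frac23\Big\{\frac{2L}{n\lambda}\Big\}^{1/2}.\tag{22}$$
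The supremum of the modulus of the second term is $(1+o_{\mathbb P}(1))\sigma_n$. We show that the supremum of the first is $(1+o_{\mathbb P}(1))\pi_n$.

For fixed $\kappa>1$, apply Theorem 1 and (9) to the range $\{\lambda\in\mathcal H_n:L\le\kappa\beta_n\}$, along subsequences on which its effective number of bandwidths is bounded or tends to infinity. The supremum of $G_n^\pm$ over this range is
$$\log_+\big(\beta_n\min\{\beta_n,\log(b_n/a_n)\}\big)+O_{\mathbb P}(1).$$
Letting $\kappa\downarrow1$ gives the lower bound. Taking $\kappa=8$ gives the upper bound for $L\le8\beta_n$. For $L>8\beta_n$, (12) bounds the first term by $(7/8+o_{\mathbb P}(1))\log\beta_n/(4\beta_n)$, which is smaller than $\pi_n$.

Now (10) follows from (22) and the triangle inequality. For the sign $+$, both terms in (22) are positive, which gives the stated lower bound for $\Delta_n^+$. In the three cases of (11), $\sigma_n=o(\pi_n)$, and $4\gamma\pi_n\log n/\log\log n$ tends to $1$, $3$ and $5$, respectively. $\square$
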